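# Limits of Memoryless Augmented Gauss-Newton Methods for Large Residual Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The memoryless method of Dennis, Sheng and Vu corrects the Gauss-Newton matrix by one BFGS or DFP update, using one of three secant formulas and a free weight in $[0,1]$. We ask how much this freedom can achieve near a minimizer when full steps are taken. Suppose that the eigenvalues of the second-order term of the Hessian, relative to the Gauss-Newton matrix, lie in $[\sigma-\delta,\sigma+\delta]$, and that each run keeps one secant formula. For fixed $\delta$ and $\sigma\to\infty$, we show that the best local factor that can be guaranteed uniformly in the dimension tends to $\sqrt{\delta/2}$. The critical width of the interval is therefore asymptotically 4. The lower bound holds for the first $p-1$ steps on strongly convex examples with $p$ parameters, for every sequence of weights and updates. An explicit rule that knows the interval matches it. For BFGS updates, with the three formulas mixed freely, the interval $[4,80]$ already forces geometric growth on these examples.

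**Key words**

Nonlinear least squares, large residuals, memoryless secant updates, lower bounds, Chebyshev polynomials.

## 1. Introduction

The Gauss-Newton method can be repelled by a minimizer at which the residual is large. An inexpensive remedy is to apply a single secant update to the Gauss-Newton matrix, as in Al-Baali and Fletcher (1985). Dennis, Sheng and Vu (1985) embedded this idea in a family with a weight $\alpha_k$, three secant formulas, and two updates. Their local convergence theorem allows any combination of these, with constants that do not involve the dimension. However, it requires weights that vanish with the gradient, and it retains the small residual condition $\gamma_*<\lambda_*$ of the Gauss-Newton method. They note that their proof does not extend to $\alpha_k\equiv1$ and that they explored the weight only briefly.

In this paper, we bound what any use of this freedom can accomplish with full steps. The weights may be arbitrary numbers in $[0,1]$, and all choices may be made with knowledge of the solution. On explicit examples with $p$ parameters, we bound the error from below during the first $p-1$ steps, as long as the iterates stay in a ball whose radius is independent of $p$. There are two conclusions.

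First, no rule using BFGS updates has a dimension-independent local convergence theorem under the condition $\gamma_*<80\lambda_*$.

Second, when the second-order term is large, the deciding quantity is the spread of its eigenvalues relative to the Gauss-Newton matrix. Any fixed spread below 4 can be handled. No fixed spread above 4 can be handled uniformly in the dimension, with either update and any one of the three secant formulas.

We know of no earlier lower bound of this kind for the family. Bounds for span methods, such as those of Nemirovski and Yudin (1983) and, for methods of Gauss-Newton type, Yudin and Gasnikov (2026), cover classes that contain convergent methods, so they cannot show divergence. Asl and Overton (2018) exhibit failure of memoryless BFGS, but with a line search on a nonsmooth function.

The closest idea is due to De Sterck, He and Krzysik (2021), who showed that the residual polynomial of depth-one Anderson acceleration gains a zero at the origin every two steps. The polynomials here need not have those zeros. We prove that, for large $\sigma$, they grow nearly as if they did. The last step of that argument is the maximum principle, used as in the theory of incomplete polynomials; see Saff and Totik (1997).

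Section 2 describes the iteration and analyzes one step. Section 3 contains the examples and the lower bounds. Section 4 gives a hybrid algorithm that matches the asymptotic bound. Section 5 discusses the scope of the results.

## 2. The Augmented Iteration.

Let $F:\mathbf R^p\to\mathbf R^n$ be twice continuously differentiable with Jacobian $J$, and let $\phi=\frac12F^TF$. Write $g_k=J_k^TF_k$ and $G_k=J_k^TJ_k$. The iteration is

$$x_{k+1}=x_k-H_k^{-1}g_k,\qquad H_0=G_0. \tag{2.1}$$

For $k\ge1$, set $s=x_k-x_{k-1}$, choose $\alpha=\alpha_k\in[0,1]$, and choose one of

$$y=G_ks+\alpha J_k^T(F_k-F_{k-1}), \tag{2.2a}$$
$$y=G_ks+\alpha(g_k-g_{k-1}), \tag{2.2b}$$
$$y=G_ks+\alpha(J_k-J_{k-1})^TF_k. \tag{2.2c}$$

Then $H_k=U(G_k,s,y)$, where, with $V=I-sy^T/s^Ty$, either

$$U^{-1}=VG^{-1}V^T+\frac{ss^T}{s^Ty}\ \ \text{(BFGS)}\qquad\text{or}\qquad U=V^TGV+\frac{yy^T}{s^Ty}\ \ \text{(DFP)}. \tag{2.3}$$

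A *run* is any sequence generated in this way. The choice $\alpha=0$ gives the Gauss-Newton step, so all strategies for switching between the two models are included.

For any vector $g$, with $\xi=s^Tg/s^Ty$, the standard inverse formulas give

$$U^{-1}g=G^{-1}(g-c_1y)+c_2s, \tag{2.4}$$

where

$$c_1=\xi,\quad c_2=\xi-\frac{y^TG^{-1}(g-\xi y)}{s^Ty}\ \ \text{(BFGS)};\qquad c_1=\frac{y^TG^{-1}g}{y^TG^{-1}y},\quad c_2=\xi\ \ \text{(DFP)}.$$

Let $x_*$ be a stationary point at which $J_*$ has full column rank. Runs are invariant under affine changes of variable, so we take $x_*=0$ and $J_*^TJ_*=I$. We use the $l_2$ norm in these variables and write $N(\epsilon)=\{x:\|x\|\le\epsilon\}$. Put

$$S=\sum_i f_i(x_*)\nabla^2f_i(x_*),\qquad A=I+S=\nabla^2\phi(x_*),\qquad M=-S.$$

Throughout, the eigenvalues of $S$ lie in

$$[a,b]=[\sigma-\delta,\sigma+\delta],\qquad 0<a<b,\qquad\text{and}\quad\Lambda=1+b.$$

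To first order near $x_*$, the three formulas (2.2) read $y=Bs$ with, respectively,

$$B=(1+\alpha)I,\qquad B=I+\alpha A,\qquad B=(1-\alpha)I+\alpha A. \tag{2.5}$$

The first lemma is a standard property of the two updates.

**Lemma 2.1.** If $s\ne0$ and $B$ is given by (2.5), then $H=U(I,s,Bs)$ satisfies $H\preceq B$ and

$$A/\Lambda\preceq H\preceq A+I. \tag{2.6}$$

*Proof.* Write $B=\omega I+\omega'A$ with $\omega,\omega'\ge0$, and let $\beta=\omega+\omega'\Lambda\ge 1$. Then $B/\beta\preceq I\preceq B$. Both formulas (2.3) return $B$ when $G=B$ and $y=Bs$. Comparing them term by term with the case $G=I$ gives $B/\beta\preceq H\preceq B$. Finally, $\beta A/\Lambda\preceq B\preceq A+I$. ∎

For a quadratic with Hessian $A$, a step $s$ taken with matrix $H$ ends at a point with gradient $(A-H)s$. The next lemma describes the following step.

**Lemma 2.2.** Let the symmetric matrix $H$ satisfy (2.6), let $s\neq0$ and $g=(A-H)s$, and let $H_+=U(I,s,Bs)$ with $B$ from (2.5). Then

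$$g-H_+^{-1}g=\chi(M)s-Ms,\qquad \chi(m)=\theta m+\kappa+\eta\,\ell(m), \tag{2.7}$$

where the following hold.

(i) For formula (a), $\theta=1$, $\eta=0$ and $\kappa\ge-\frac12$.

(ii) For formulas (b) and (c), $\kappa=e(1-\theta)$ with $e=1$ and $e=0$ respectively, and

$$\frac1\Lambda\le\theta\le\bar\theta\equiv1+\frac1{1+a},\qquad \eta^2\le\delta^2\bar\theta\Big(\theta-\frac1\Lambda\Big). \tag{2.8}$$

(iii) $\ell$ is a real polynomial of degree at most one, $|\ell(m)|\le1$ for complex $|m|\le a$, and $\|\ell(M)s\|\le\|s\|$. For BFGS, $\ell=1$.

*Proof.* Let $y=Bs$, $w=g-\xi y$ and $\eta=y^Tw/s^Ty$. Note that $s^Tw=0$. By (2.4),

$$g-H_+^{-1}g=\xi(y-s)+\eta\,\ell(M)s,$$

with $\ell(M)=I$ for BFGS and $\ell(M)=(s^Ty/y^Ty)B$ for DFP. In the notation of the last proof, $B=(\omega+\omega')I-\omega'M$ and $s^Ty/y^Ty\le1/(\omega+\omega'+\omega'a)$. This and the Cauchy-Schwarz inequality give (iii).

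For (a), $y=(1+\alpha)s$. Thus $\eta=0$, and $\kappa=\alpha\xi\ge-\alpha/(1+\alpha)$ by (2.6).

For (b) and (c), $B=\omega I+\alpha A$. Let $K=\omega I+\alpha H$ and $\theta=s^TKs/s^TBs$. Since $\alpha g=(B-K)s$, we have $\alpha\xi=1-\theta$ and $\alpha w=(\theta B-K)s$. Also $y-s=\alpha(eI-M)s$, which gives (2.7).

Now put $\hat K=B^{-1/2}KB^{-1/2}$ and $v=B^{1/2}s/\|B^{1/2}s\|$. Because $s^Tw=0$, we have $y^Tw=\alpha s^T(S-\sigma I)w$. Since $B$ commutes with $S$,

$$\theta=v^T\hat Kv,\qquad \eta=v^T(S-\sigma I)(\theta I-\hat K)v. \tag{2.9}$$

By (2.6), $B/\Lambda\preceq K\preceq B+\alpha I$. Since $\alpha I\preceq B/(1+a)$, the eigenvalues of $\hat K$ lie in $[1/\Lambda,\bar\theta]$. Hence $(\hat K-I/\Lambda)(\bar\theta I-\hat K)\succeq0$, and so

$$\|(\theta I-\hat K)v\|^2\le(\theta-1/\Lambda)(\bar\theta-\theta).$$

With $\|S-\sigma I\|\le\delta$, this proves (2.8). ∎

## 3. Local Divergence.

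In this section we use the examples

$$F(x)=\begin{pmatrix}x\\ 1+\frac12x^TSx\end{pmatrix},\qquad S=\operatorname{diag}(\sigma_i),\quad \sigma_i=\sigma+\delta\cos\frac{(2i-1)\pi}{2p},\quad 1\le i\le p. \tag{3.1}$$

Here $\phi$ is strongly convex with minimizer $0$, and $J$ has Lipschitz constant at most $b$. The smallest eigenvalue of $J_*^TJ_*$ is $\lambda_*=1$. The least constant in $\|[J(x)-J_*]^TF_*\|\le\gamma_*\|x\|$ is $\gamma_*=\|S\|<b$. Thus $\gamma_*<\lambda_*$ is the only assumption of Dennis, Sheng and Vu on the problem that can fail.

We write $E=[-b,-a]$ and $[x]=\min_i|x^{(i)}|$. The first two lemmas reduce the nonlinear iteration to a question about polynomials on $E$.

**Lemma 3.1.** For every $\nu>0$ there is $\epsilon>0$, depending only on $a,b,\nu$, with the following property. If $x_0,\dots,x_k$ is a run on (3.1) and $x_0,\dots,x_{k-1}\in N(\epsilon)$, then $x_j=P_j(M)x_0$ for $0\le j\le k$, where $P_{-1}=P_0=1$ and

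$$P_{j+1}=mP_{j-1}+\chi_j\,(P_j-P_{j-1})+u_jP_j+v_jP_{j-1}. \tag{3.2}$$

Here $\chi_0(m)=m$, and for $j\ge1$, $\chi_j$ is as in Lemma 2.2 for the formula and update used at $x_j$. The $u_j,v_j$ are real polynomials of degree at most one with coefficients at most $\nu$ in modulus. In particular, $\deg P_j\le j$.

*Proof.* All $O$-constants depend only on $a$ and $b$. With $f=1+\frac12x^TSx$ and $z=Sx$, we have $G=I+zz^T$ and $g=Ax+(f-1)z$. In this proof, subscripts on $f$ and $z$ refer to the iterate.

Let $1\le j<k$, $s=x_j-x_{j-1}$, and $d=f_j-f_{j-1}=O(\epsilon\|s\|)$. The vectors multiplied by $\alpha$ in (2.2) are

$$s+dz_j,\qquad s+f_{j-1}Ss+dz_j,\qquad f_jSs.$$

Hence $y=Bs+c_3Ss+c_4z_j$ with scalars $c_3=O(\epsilon^2)$ and $c_4=O(\epsilon\|s\|)$. It follows that $H_j=\bar H_j+O(\epsilon^2)$, where $\bar H_j=U(I,s,Bs)$. This also holds for $j=0$ with $\bar H_0=I$, and every $\bar H_j$ satisfies (2.6).

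From $g_{j-1}=-H_{j-1}s$ and $\|g_{j-1}\|\ge\|x_{j-1}\|$ we get $\|x_{j-1}\|+\|x_j\|=O(\|s\|)$. Therefore

$$g_j=(A-\bar H_{j-1})s+O(\epsilon^2\|s\|).$$

The scalars $c_1,c_2$ in (2.4) are unchanged by a common scaling of $s,y,g$, and for small $\epsilon$ their denominators exceed $\|s\|^2/2$. So they differ by $O(\epsilon^2)$ from the values $\bar c_1,\bar c_2$ obtained with $G=I$, $y=Bs$, $g=(A-\bar H_{j-1})s$.

By the Sherman-Morrison formula, $G_j^{-1}(g_j-c_1y)$ differs from $g_j-c_1y$ by an $O(\epsilon^2)$ multiple of $z_j$. Thus

$$x_{j+1}=Mx_j+(\bar c_1B-\bar c_2I)s+c_5s+c_6Ms+c_7Mx_j,$$

with scalars $c_5,c_6,c_7=O(\epsilon^2)$. By Lemma 2.2, the first two terms sum to $Mx_{j-1}+\chi_j(M)s$. This gives (3.2) for $j\ge1$. In the same way, $x_1$ is a scalar multiple $1+O(\epsilon^2)$ of $Mx_0$. ∎

**Lemma 3.2.** If $P$ is a real polynomial of degree less than $p$, then $\|P(M)x\|\ge2^{-1/2}[x]\max_E|P|$.

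*Proof.* Write $P(-\sigma-\delta\cos t)=\sum_{j<p}c_j\cos jt$. By discrete orthogonality of the cosines,

$$\sum_iP(-\sigma_i)^2\ge\frac p2\sum_j c_j^2\ge\frac12\Big(\sum_j|c_j|\Big)^2\ge\frac12\max_E P^2.\qquad∎$$

**Theorem 3.3.** Let $[a,b]=[4,80]$. There is an absolute constant $\epsilon>0$ such that every run on (3.1) with BFGS updates, whatever its weights and secant formulas, satisfies

$$\|x_k\|\ge2^{-1/2}(1.04)^k[x_0]$$

whenever $k<p$ and $x_0,\dots,x_{k-1}\in N(\epsilon)$.

*Proof.* We evaluate (3.2) at $m=240$. Here $\Lambda=81$, $\sigma=42$, $\delta=38$ and $\bar\theta=1.2$. For formulas (b) and (c), write $\theta=1/81+t^2$ with $t\ge0$. By Lemma 2.2,

$$\chi_j(240)\ge\frac{240}{81}+239t^2-38\sqrt{1.2}\,t\ge\frac{240}{81}-\frac{1.2\cdot38^2}{4\cdot239}>1.1.$$

For formula (a), and for $j=0$, we have $\chi_j(240)>239$.

Choose $\nu$ so that $|u_j(240)|,|v_j(240)|\le0.1$. If $P_j\ge P_{j-1}>0$ at $m=240$, then

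$$P_{j+1}=(240+u_j+v_j)P_{j-1}+(\chi_j+u_j)(P_j-P_{j-1})\ge239P_{j-1}+(P_j-P_{j-1}).$$

So $P_{j+1}\ge P_j$ and $P_{j+1}\ge239P_{j-1}$. By induction, $P_k(240)\ge239^{k/2}$.

Chebyshev's growth inequality for polynomials of degree at most $k$ gives

$$P_k(240)\le T_k(282/38)\max_E|P_k|\le(564/38)^k\max_E|P_k|.$$

Since $38\sqrt{239}/564>1.04$, Lemma 3.2 completes the proof. ∎

This argument would lose too much on a short interval, because it allows all $k$ zeros of $P_k$ to lie in $E$. The sharp result requires showing that only about half of them can be used there. We do this through a comparison sequence. Its path expansion is the usual monomer-dimer expansion of a three-term recurrence; see Heilmann and Lieb (1972).

**Lemma 3.4.** Let $t_0=1$, $t_j\in[0,1]$, $e_j\in\{0,1\}$ and $q_j(m)=t_jm+e_j(1-t_j)$. Define

$$Q_{-1}=Q_0=1,\qquad Q_{j+1}=q_jQ_j+(m-q_j)Q_{j-1}.$$

Then for real $m>1$,

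$$Q_{j+1}\ge mQ_{j-1},\qquad Q_k\ge m^{k/2},\qquad \frac{mQ_k'(m)}{Q_k(m)}\ge k\Big(\frac12-\frac2{\sqrt m}\Big).$$

*Proof.* Since $0\le q_j\le m$, every solution $Z$ of the recurrence has the property

$$0<Z_{j-1}\le Z_j\le mZ_{j-1}\ \Longrightarrow\ Z_j\le mZ_{j-1}\le Z_{j+1}\le mZ_j. \tag{3.3}$$

This gives the first two claims.

Set $t_{-1}=0$ and $e_{-1}=1$. Then $Q_k$ is the sum, over paths from $-1$ to $k$, of the product of the weights of their moves. The moves are:

- $\mathsf X$: $j\to j+1$, with weight $t_jm$;
- $\mathsf Y$: $j\to j+1$, with weight $e_j(1-t_j)$;
- $\mathsf D$: $j-1\to j+1$, with weight $(1-t_j)(m-e_j)$.

Every path of positive weight begins with $\mathsf Y$. Let $n_X,n_Y,n_D$ count its remaining moves, so that $n_X+n_Y+2n_D=k$. Let $n_*$ count its stretches of the form $\mathsf{YD}^i\mathsf Y$, $i\ge0$. The last unit move before any noninitial $\mathsf Y$ is either $\mathsf X$ or $\mathsf Y$, so $n_Y\le n_X+n_*$. Choose a path with probability proportional to its weight. Differentiation gives

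$$mQ_k'/Q_k\ge\mathbf E(n_X+n_D)\ge\tfrac12(k-\mathbf E\,n_*).$$

A stretch $\mathsf{YD}^i\mathsf Y$ from $j$ to $j+2i+2$ has weight at most $m^i$, and it has weight zero unless $e_j=1$. If $e_j=1$, then $1\le q_j\le m$. Applying (3.3) with $Z_j=1$ and $Z_{j+1}=q_j$ shows that the paths from $j$ to $j+2i+2$ have total weight at least $m^{i+1}$. So any given stretch occurs with probability at most $1/m$.

There are at most $2k\sqrt m$ possible stretches with $i<\sqrt m$. Each path contains at most $k/(2\sqrt m)$ stretches with $i\ge\sqrt m$. Hence $\mathbf E\,n_*\le 5k/(2\sqrt m)$, and the last claim follows. ∎

We can now prove the main result.

**Theorem 3.5.** Let $\delta>0$ and $0<r<\sqrt{\delta/2}$. For all sufficiently large $\sigma$, depending only on $\delta$ and $r$, there is $\epsilon>0$, independent of $p$, with the following property. Consider a run on (3.1) with arbitrary weights and any mixture of BFGS and DFP updates. Suppose that it uses either (2.2a) alone, or any mixture of (2.2b) and (2.2c). Then

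$$\|x_k\|\ge2^{-1/2}r^k[x_0] \tag{3.4}$$

whenever $k<p$ and $x_0,\dots,x_{k-1}\in N(\epsilon)$.

*Proof.* With (2.2a) alone, Lemma 2.1 gives $\bar H_j\preceq2I$, so $\|H_j\|\le3$ for small $\epsilon$. Since $\|g_j\|\ge(1+a)\|x_j\|$, we get $\|x_{j+1}\|\ge\frac13(a-2)\|x_j\|$, which suffices for large $\sigma$.

Now consider (2.2b) and (2.2c), and let $k\ge1$. Put $R=\sigma^{3/4}$ and $h=\sigma^{-1/4}$. From here on, constants depend only on $\delta$, and $\sigma$ is large enough that $2<R<a$.

Define $q_j$ and $Q_j$ by Lemma 3.4, with $t_j=\min\{\theta_j,1\}\ge1/\Lambda$ and with $e_j$ from Lemma 2.2; for $j=0$ take $\theta_0=1$ and $e_0=\eta_0=0$. Then

$$\chi_j-q_j=(\theta_j-t_j)(m-e_j)+\eta_j\ell_j.$$

Let $|m|\le R$. The first term vanishes unless $t_j=1$, and its modulus is at most $(R+1)/(1+a)\le1$. The second has modulus at most $2\delta\sqrt{t_j}$ by (2.8). Choose $\nu$ so that $|u_j|,|v_j|\le\Lambda^{-1/2}$ on this disk. With $C=2+2\delta$, (3.2) becomes

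$$P_{j+1}=q_jP_j+(m-q_j)P_{j-1}+\Delta_j,\qquad|\Delta_j|\le C\sqrt{t_j}\,(|P_j|+|P_{j-1}|). \tag{3.5}$$

First we bound $P_k$ from below at $m=R$. Suppose that $P_j\ge(R/2\Lambda)P_{j-1}>0$ there, as is true for $j=0$. Let $Z=q_jP_j+(R-q_j)P_{j-1}$. Then

$$Z\ge t_jRP_j\ge\frac{R}{\sqrt\Lambda}\sqrt{t_j}\,P_j,\qquad Z\ge R\min\{P_j,P_{j-1}\}\ge\frac{R^2}{2\Lambda}P_{j-1}.$$

Hence $|\Delta_j|\le C(\sqrt\Lambda/R+2\Lambda/R^2)Z\le C_1hZ$. For large $\sigma$, $P_{j+1}\ge Z/2\ge(R/2\Lambda)P_j$, so the supposition persists. Since $P_{j+1}\ge(1-C_1h)Z$, induction gives

$$P_k(R)\ge(1-C_1h)^kQ_k(R). \tag{3.6}$$

Next we bound $P_k$ from above on the circle $|m|=R'\equiv R/2$. There $|q_j(m)|\le q_j(R')$ and $|m-q_j(m)|\le R'-q_j(R')+2$. At the point $R'$,

$$Q_{j+1}\ge t_jR'Q_j\ge\frac{R'}{\sqrt\Lambda}\sqrt{t_j}\,Q_j,\qquad Q_{j+1}\ge R'Q_{j-1}.$$

So $C\sqrt{t_j}\,Q_j+(C+2)Q_{j-1}\le C_2hQ_{j+1}$, and induction in (3.5) gives

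$$|P_k(m)|\le(1+C_2h)^kQ_k(R'),\qquad|m|=R'. \tag{3.7}$$

Integrate the last inequality of Lemma 3.4 from $R'$ to $R$, noting that $R^{-1/2}\le h$. Together with (3.6), (3.7) and $Q_k(R)\ge R^{k/2}$, this yields

$$\frac1k\log P_k(R)\ge\frac12\log R-O(h),\qquad \frac1k\log\frac{P_k(R)}{\max_{|m|=R'}|P_k|}\ge\frac12\log2-O(h). \tag{3.8}$$

Finally we pass to $E$. Let $\Gamma(m)=\log|w+\sqrt{w^2-1}|$, $w=(m+\sigma)/\delta$, be the Green function of the complement of $E$. It vanishes on $E$, and $\Gamma(m)=\log(2\sigma/\delta)+O(h)$ for $|m|\le R$. For $\tau=C_3h<\frac12$, define

$$\psi(m)=\frac1k\log|P_k(m)|-\Big(\frac12-\tau\Big)\log|m|-\Big(\frac12+\tau\Big)\Gamma(m).$$

This function is subharmonic in $\{|m|>R'\}\setminus E$. It is bounded above near infinity because $\deg P_k\le k$. Therefore $\psi(R)$ is at most the maximum of $\psi$ over the circle and $E$.

By (3.8),

$$\psi(R)-\max_{|m|=R'}\psi\ge\tau\log2-O(h),$$

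which is positive if $C_3$ is large enough. So $\max_E\psi\ge\psi(R)$. Since $|m|\ge a$ on $E$,

$$\begin{aligned}\frac1k\log\max_E|P_k|&\ge\frac12\log R+\Big(\frac12-\tau\Big)\log\frac aR-\Big(\frac12+\tau\Big)\log\frac{2\sigma}\delta-O(h)\\&=\frac12\log\frac\delta2-O(\sigma^{-1/4}\log\sigma).\end{aligned}$$

This exceeds $\log r$ for large $\sigma$, and Lemma 3.2 gives (3.4). ∎

**Corollary 3.6.** Take the setting of Theorem 3.3 with $r=1.04$, or that of Theorem 3.5 with $r>1$, which is possible whenever $b-a>4$. If $x_0\in N(\epsilon)$ and $[x_0]>\sqrt2\,\epsilon r^{1-p}$, then every run covered by the theorem leaves $N(\epsilon)$ within $p-1$ steps. The other starting points occupy a fraction at most $\sqrt2\,p^2r^{1-p}$ of $N(\epsilon)$.

*Proof.* The lower bound excludes termination at $0$, and with $k=p-1$ it gives the first claim. The slab $|x^{(i)}|\le t\epsilon$ occupies a fraction at most $pt$ of the ball, because the ball contains the double cone over its equatorial section. Sum over $i$. ∎

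Taking $x_0$ with equal coordinates shows that all these runs can be expelled from points at distance $O(\sqrt p\,r^{-p})$ from the minimizer.

## 4. A Hybrid Algorithm That Matches the Bound.

In this section, we show that $\sqrt{\delta/2}$ cannot be increased in Theorem 3.5. For large $\sigma$, a Gauss-Newton step followed by an augmented step multiplies the error by approximately $S-\alpha\rho I$, where $\rho$ is a Rayleigh quotient of $S$. This suggests placing $\alpha\rho$ at Chebyshev nodes, as in Richardson iteration; see Young (1953). The restriction $\alpha\le1$ makes nodes above $\rho$ unavailable. We therefore arrange a list in which a node can be unavailable only if the desired reduction has already occurred.

**Lemma 4.1.** Let $\frac14<\mu<1$. There are $\beta\in(0,1]$ and $\zeta_1,\dots,\zeta_L\in[0,1]$, with $\zeta_1=0$, such that $W_j(t)=\prod_{i\le j}(t-\zeta_i)$ satisfies

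$$|W_j(t)|\le\tfrac14\sqrt\beta\,\mu^j$$

on $[0,1]\cap[0,\zeta_{j+1}+\beta]$ whenever $j<L$ and $\zeta_{j+1}>0$, and on $[0,1]$ when $j=L$.

*Proof.* For $0\le c\le1$, let $Y_c$ be the monic Chebyshev polynomial of degree $d$ for $[0,c]$, with $Y_0=t^d$. Then $|Y_c|\le2\cdot4^{-d}$ on $[0,c]$ and $|Y_c'|\le d$ on $[0,1]$. Choose $d$ with $2\cdot4^{-d}\le\mu^d/4$. Then choose $\beta$, the reciprocal of a positive integer, with $2\beta d\le\mu^d/4$. It follows that $|Y_c|\le\mu^d/2$ on $[0,1]\cap[0,c+2\beta]$.

The list consists of stages $i=0,\dots,1/\beta$. Stage $i$ runs $n_i$ times through the zeros of $Y_{i\beta}$. Let $L_i$ be the length of the list through stage $i$, with $L_{-1}=0$, and choose $n_i$ so that $2^{-n_i}\mu^{-L_{i-1}-d}\le\sqrt\beta/4$.

A positive $\zeta_{j+1}$ belongs to some stage $i+1\ge1$, so $\zeta_{j+1}+\beta\le(i+2)\beta$. On the stated interval, each complete pass in stages $i$ and $i+1$ contributes at most $\mu^d/2$ to $|W_j|$. At most $L_{i-1}+d$ linear factors remain, each of modulus at most one. So $|W_j|\le2^{-n_i}\mu^{j-L_{i-1}-d}$. The same estimate with $i=1/\beta$ covers $j=L$. ∎

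The algorithm needs $a$, $b$, the list, and a counter. It stops if it reaches a stationary point.

**The Hybrid Algorithm**

1. Set $k=0$ and $j=0$.
2. Take a Gauss-Newton step $s$ from $x_k$ to $x_{k+1}$. Compute $\rho=s^T(J_{k+1}-J_k)^TF_{k+1}/\|J_{k+1}s\|^2$.
3. If $j=L$, or if $\zeta_{j+1}>0$ and $a+2\delta\zeta_{j+1}>\rho$, reset $j=0$.
4. Set $j=j+1$ and $\alpha=\min\{1,(a+2\delta\zeta_j)/\rho\}$.
5. Compute $x_{k+2}$ using (2.2c) and either update. Set $k=k+2$ and go to step 2.

**Theorem 4.2.** Let $\delta>0$ and $\sqrt{\delta/2}<r<\sqrt{2\delta}$, and use the list for $\mu=r^2/(2\delta)$. For all sufficiently large $\sigma$, depending only on $\delta$ and $r$, there is $C=C(\sigma,\delta,r)$ with the following property. For every problem as in Section 2, there is $\epsilon>0$ such that the hybrid algorithm satisfies

$$\|x_k\|\le Cr^k\|x_0\|\quad\text{whenever }x_0,\dots,x_{k-1}\in N(\epsilon).$$

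For the examples (3.1), $\epsilon$ is independent of $p$. If $r<1$, the algorithm converges locally and r-linearly.

*Proof.* Here $O$-constants depend only on $\delta$. The symbol $o(1)$ denotes terms that tend to zero with $\epsilon$ for a fixed problem, uniformly in $\alpha$. For (3.1), the formulas in the proof of Lemma 3.1 show that they do so uniformly in $p$.

Let $x=x_k$ with $k$ even. Smoothness gives $s=-Ax+o(1)\|x\|$, and both $g_{k+1}$ and $(J_{k+1}-J_k)^TF_{k+1}$ equal $Ss+o(1)\|x\|$. Since $A/(1+\sigma)=I+O(1/\sigma)$ and $\|S-\sigma I\|\le\delta$,

$$\rho=\frac{s^TSs}{s^Ts}+o(1)=\frac{x^TSx}{x^Tx}+O(1/\sigma)+o(1).$$

Let $\tau=a+2\delta\zeta_j$ in step 4. Either $\tau\le\rho$, or $\tau=a\le\rho+o(1)$. So $\alpha\rho=\tau+o(1)$, and we may assume $\alpha\ge\frac12$.

Apply Lemma 2.2 with $H=I$. Then $K=I$ and $\theta=1/(1+\tau)+o(1)$. The eigenvalues of $\hat K=B^{-1}$ lie in an interval of length $O(\sigma^{-2})$, so $\eta=O(\sigma^{-2})$ by (2.9). Up to errors of size $(O(1/\sigma)+o(1))\|x\|$, we therefore have

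$$x_{k+2}\approx Mx+\chi(M)s\approx\frac{S(S-\tau I)}{1+\tau}x\approx(S-\tau I)x.$$

Let $T=(S-aI)/(2\delta)$, whose eigenvalues lie in $[0,1]$. Fix $\nu\in(0,\beta/2]$ with $(1+\nu)^L-1\le\sqrt\beta\,\mu^L/4$. Taking $\sigma$ large and then $\epsilon$ small, we obtain

$$\Big\|\frac{x_{k+2}}{2\delta}-(T-\zeta_jI)x\Big\|\le\nu\|x\|,\qquad\Big|\frac{\rho-a}{2\delta}-\frac{x^TTx}{x^Tx}\Big|\le\nu. \tag{4.1}$$

Consider a sweep through the list that starts at $x_k$ and is reset after $j$ nodes. Since $\zeta_1=0$, we have $1\le j\le L$. Put $z_i=x_{k+2i}/(2\delta)^i$. From (4.1) and $\|T-\zeta_iI\|\le1$,

$$\|z_j-W_j(T)z_0\|\le\big((1+\nu)^j-1\big)\|z_0\|\le\tfrac14\sqrt\beta\,\mu^j\|z_0\|. \tag{4.2}$$

If $j=L$, Lemma 4.1 gives $\|z_j\|\le\mu^j\|z_0\|$.

Otherwise, let $\zeta=\zeta_{j+1}>0$, and let $\Pi$ be the spectral projection of $T$ for $[0,\zeta+\beta]$. The reset test and (4.1) give

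$$(\zeta+\beta)\big(\|z_j\|^2-\|\Pi z_j\|^2\big)\le z_j^TTz_j\le(\zeta+\beta/2)\|z_j\|^2.$$

Since $\zeta+\beta\le2$, it follows that $\|\Pi z_j\|\ge\frac12\sqrt\beta\,\|z_j\|$. Lemma 4.1 and (4.2) give $\|\Pi z_j\|\le\frac12\sqrt\beta\,\mu^j\|z_0\|$. So again $\|z_j\|\le\mu^j\|z_0\|$.

Thus every completed sweep satisfies $\|x_{k+2j}\|\le r^{2j}\|x_k\|$. A sweep has at most $2L$ steps, and by (2.6) each step multiplies the error by at most a constant depending on $\Lambda$. This proves the bound. If $r<1$ and $\|x_0\|\le\epsilon/C$, the iterates remain in $N(\epsilon)$ and converge. ∎

## 5. Conclusions.

Theorems 3.5 and 4.2 show that, for runs with one secant formula, the best dimension-independent local factor tends to $\frac12\sqrt{b-a}$ as an interval of fixed width moves to infinity. The obstruction is not ill-conditioning. In this limit the condition number of $\nabla^2\phi(x_*)$ tends to one, and the Gauss-Newton method with step length $1/(1+\sigma)$ has local factor at most $\delta/(1+\sigma)$. On these problems, rescaling the whole step achieves what no choice of weights can.

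The lower bounds concern full steps, so they do not assert failure of a line-search or trust-region implementation. They say nothing about iterations after the first $p-1$, or after a run has left $N(\epsilon)$. Runs that use DFP updates and also mix (2.2a) with another secant formula are covered by neither theorem. Finally, we do not claim that the constant 80 is best possible.
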